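# Carrier Pigeons with Deadlines: A Tight Θ(log log n) Approximation Threshold on Deadlock-Free Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

A carrier pigeon carries any amount of mail, but flies only once. Bentert, Kutten, Melnyk, Milentijević and Schmid showed how to serve a static demand with at most twice the minimum number of pigeons. They asked what happens when demands arrive over time and when pigeons have prices.

We determine the approximability of this problem, up to a constant factor, when pigeons form the link layer of a routed network. Every message has a release day, a deadline and a prescribed route, all known in advance. The routes are deadlock-free, flights are short compared with a day, and mail may wait at intermediate nodes. On $n$ nodes, we approximate the minimum number of pigeons within a factor $O(\log\log n)$, and we prove that a factor $\varepsilon\log\log n$ is NP-hard for some constant $\varepsilon>0$. With arbitrary link prices, routes of at most $\ell$ hops and $T$ days, the threshold is $\Theta(\min\{\ell,\log\log T\})$. The algorithms extend to pigeons of bounded capacity. They also give a factor $O(\log\log T)$ for freely chosen routes when prices are distances in a tree.

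## 1 Introduction

The economics of the pigeon post reward procrastination. A second letter on the same bird is free, while a second bird must be bred, crated and shipped. A thrifty postmaster therefore holds all mail for as long as possible, and the customers respond by imposing deadlines.

Bentert et al. [1] began the algorithmic study of pigeon post. In their model all mail is present at the start, and none of it is urgent. Collecting everything at one coordinator is then optimal within a factor of two. Their open problems include demands that arrive over time, shipping costs and bounded capacities. They also single out the feature that separates pigeon post from vehicle routing: mail is *relayed* from one carrier to another.

Deadlines make relaying difficult. A message that waits for a shared flight on one link may miss the shared flight on the next, and such delays accumulate along its route. We ask how well an efficient algorithm can coordinate all these connections. In the spirit of IP over avian carriers [2], we let the network layer supply the routes and leave the timing to the pigeon post.

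**Our Contributions.** We give matching upper and lower bounds for this scheduling problem; see Table 1.

The algorithm rounds a linear program. Its core is a rule that turns a probability distribution over days into a single day. The rule is monotone, so it preserves every connection on a route of any length. Moreover, all distributions that fit under a measure of total weight $X$ are rounded to only $O(X\log\log T)$ different days.

The hardness proof builds, within $2^{2^h}$ days, routes of $\Theta(h)$ links on which one extra pigeon, on any one of the priced links, is enough to meet the deadline. These routes encode hypergraph vertex cover. The reduction runs in polynomial time for $h$ as large as $\Theta(\log\log n)$.

| Routes | Prices | Approximation | NP-hard factor |
|---|---|---|---|
| prescribed, deadlock-free | unit | $O(\log\log n)$, Theorem 4 | $\Omega(\log\log n)$, Theorem 5 |
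| prescribed, deadlock-free | arbitrary | $O(\min\{\ell,\log\log T\})$, Theorems 2, 3 | $\Omega(\min\{\ell,\log\log T\})$, Theorem 5 |
| free | unit | $4$, Corollary 1 | |
| free | tree distances | $O(\log\log T)$, Corollary 1 | |

*Table 1: Overview of the bounds. The hardness in the second row holds for all sufficiently large fixed bounds $\ell$ and $T$.*

**Further Related Work.** For static demands, Bellitto et al. [3] express the optimal number of one-way messages through the feedback vertex set number of the demand graph.

If all routes lead to the root of a tree, our problem is multi-level aggregation with deadlines, which has a 2-approximation [4]. Trees of depth two give joint replenishment with deadlines. That problem is APX-hard [5] and has a 1.574-approximation [6].

If every message must complete its route on a single day, the problem is a case of submodular cover over time. Bosman and Olver [7] approximate that problem within $O(\log\log T)$. Their guarantee does not transfer to ours, because forbidding mail to wait en route can raise the optimum by a factor $\Omega(\log T)$ (Section 2). We know of no earlier sublogarithmic approximation or superconstant hardness for the problem with relays. Hardness of order $\log\log n$ is known for machine minimization, under a stronger complexity assumption [8].

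Several of our ideas have precedents. Descending a dyadic tree to replace $T$ points by $\log T$ levels comes from differentially private interior-point algorithms [9, 10]. The recursion in Lemma 3 is inspired by lower bounds for quantile summaries [11] and private threshold queries [12]. The shortening of the horizon in Theorem 4 follows [7]. The hypergraph in Lemma 2 is a variant of a construction of Dinur, Guruswami, Khot and Regev [13].

## 2 Model

The network is a simple directed graph $(V,A)$ with $n$ nodes. A pigeon for a link $e=(u,v)$ is bred at $v$ and shipped to $u$, at a price $c_e\ge0$. It flies home once and carries any amount of mail. With *unit prices*, $c_e=1$ for all $e$, we count pigeons as in [1].

Time consists of days $1,\dots,T$. A *demand* has a release day $r$, a deadline $d\ge r$, and a *route*, which is a directed path $e_1,\dots,e_k$ with $1\le k\le\ell$. All demands are known in advance.

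We assume that the routes are *deadlock-free*: there is one linear order on the links along which every route increases. This is the usual acyclicity condition on channel dependencies [14]. It holds for all paths in an acyclic network, for all paths in a bidirected tree, and for dimension-order routing in a mesh.

A *schedule* gives each link $e$ a set $Z_e$ of days on which a pigeon flies. Flights are short, and those of one day are released in the order of the links. A message may therefore take several flights on one day, and it may wait at any node. Thus a demand is *served* if there are days
$$r\le t_1\le\dots\le t_k\le d\qquad\text{with } t_j\in Z_{e_j}\text{ for all } j .$$
The problem **Timed Pigeon Post** asks for a schedule that serves all demands and minimizes $\sum_e c_e|Z_e|$. We write OPT for the minimum.

Postponing every flight to the first deadline on or after its day preserves feasibility. We may therefore assume that $T$ is at most the number of demands. Logarithms are binary, and $\log\log$ in an upper bound is read as at least $1$.

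**Why relays matter.** Let $T$ be a power of two. Take $T$ sources and $T$ destinations joined through one hub. For all $i\le j$, source $i$ has a message for destination $j$ with window $[i,j]$. Flying both links with index $i$ on day $i$ serves everything with $2T$ pigeons.

Now forbid mail to stay overnight at the hub, and consider a dyadic interval $J$ of indices. Either every source in the first half of $J$ flies on a day in the second half, or every destination link in the second half is flown on a day in the first half. So at least $|J|/2$ flights have their index and their day in different halves of $J$. Summing over $J$ gives at least $(T/2)\log T$ pigeons. This is the familiar lower-bound argument for two-hop spanners of a path; see [15].

## 3 Theoretical Results

All our algorithms are measured against one linear program. It has a variable $x_{e,t}\ge0$ for each link and day. For each demand and each link $e_j$ of its route, it also has variables $R_j(t)$ for $0\le t\le T$. They give the fraction of the message that has not crossed $e_j$ by the evening of day $t$. We minimize $\sum_{e,t}c_ex_{e,t}$ subject to the following constraints for every demand:
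$$0\le R_j(t-1)-R_j(t)\le x_{e_j,t},\tag{1}$$
$$R_j(t)\le R_{j+1}(t),\tag{2}$$
$$R_j(t)=1\ \text{ for }t<r,\qquad R_j(t)=0\ \text{ for }t\ge d.\tag{3}$$
Let LP denote the optimal value.

**Theorem 1 (Lower bound on the cost).** $\mathrm{LP}\le\mathrm{OPT}$.

*Proof.* Given a feasible schedule, set $x_{e,t}=1$ for $t\in Z_e$ and $R_j(t)=1$ for $t<t_j$. Set all other variables to zero. ∎

For nonnegative weights $x$ on the days, write $x[I]$ for the weight of an interval $I$, and $\|x\|$ for the total weight. Call day $t$ an *$\eta$-milestone* of $x$ if
$$\lfloor x[1,t]/\eta\rfloor>\lfloor x[1,t-1]/\eta\rfloor .$$
There are at most $\|x\|/\eta$ such days, and every interval of weight at least $\eta$ contains one.

### 3.1 $\ell$-hop Solution

Short routes need only a routine rounding.

**Theorem 2.** Timed Pigeon Post with routes of at most $\ell$ links has a polynomial-time $\ell$-approximation.

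*Proof.* On each link $e$, fly on the $(1/\ell)$-milestones of $x_e=(x_{e,t})_t$. This costs at most $\ell\cdot\mathrm{LP}$.

Fix a demand. Let $\tau_0=r$, and let $\tau_j\le d$ be the first day with $R_j(\tau_j)\le1-j/\ell$. By (2) and (3), $R_j(\tau_{j-1}-1)\ge1-(j-1)/\ell$. Hence $\tau_{j-1}\le\tau_j$, and (1) gives $x_{e_j}[\tau_{j-1},\tau_j]\ge1/\ell$. So $e_j$ has a flight on some day $t_j\in[\tau_{j-1},\tau_j]$. These flights serve the demand. ∎

### 3.2 Multihop Solution

The rounding above loses a little time on every link. For long routes we need a rule whose losses do not add up.

Let $h\ge1$ and $L=2^h-1$. Consider the days $1,\dots,2^L-1$ and the *evenings* $0,\dots,2^L-1$. A *profile* is a nonincreasing function $R$ on the evenings with $R(0)=1$ and $R(2^L-1)=0$. It *fits* the weights $x$ if $R(t-1)-R(t)\le x_t$ for every day $t$.

A *block of level $\lambda$* is an integer interval $[i2^\lambda,(i+1)2^\lambda)$. We write $\mathrm{up}_\lambda(a)$ for the smallest multiple of $2^\lambda$ that is strictly greater than $a$. It is nondecreasing in $\lambda$.

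**Lemma 1 (Monotone rounding).** There is a polynomial-time map $\varphi$ from profiles to days with the following properties.

1. $R(\varphi(R)-1)>0$ and $R(\varphi(R))<1$.
2. If $R\le R'$ pointwise, then $\varphi(R)\le\varphi(R')$.
3. For every $x$, the profiles that fit $x$ are mapped to at most $24(2h+1)\|x\|$ different days.

*Proof.* For a level $0\le\lambda\le L$, let its *rank* $\rho(\lambda)\in\{0,\dots,h\}$ be the exponent of the largest power of two dividing $\lambda+1$. Between two levels of equal rank there is a level of higher rank. Define the thresholds
$$\theta_\lambda=\frac{h+1-\rho(\lambda)}{4(h+1)}\in\left(0,\tfrac14\right].$$
Given $R$, assign to each block $B$ of evenings, of level $\lambda$, the sign
$$\begin{cases}+&\text{if }\min_BR\ge\theta_\lambda,\\ 0&\text{if }\min_BR<\theta_\lambda\text{ and }\max_BR>1-\theta_\lambda,\\ -&\text{otherwise.}\end{cases}$$
A block of level $0$ never has sign $0$. The *deciding block* of an evening is the largest block that contains it and has a nonzero sign. The evening receives that sign. All evenings of a deciding block thus receive the same sign. Let $\varphi(R)$ be the first evening with sign $-$.

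*Property 1.* If $R(t)=1$, no block containing $t$ has sign $-$, so $t$ has sign $+$. If $R(t)=0$, no block containing $t$ has sign $+$, so $t$ has sign $-$. Hence $\varphi(R)$ is a well-defined day, and Property 1 holds.

*Property 2.* Order the signs by $-<0<+$. Raising $R$ cannot lower the sign of a block. Suppose $t$ has sign $+$ under $R$, with deciding block $B$. Under $R'\ge R$, the block $B$ still has sign $+$, and no larger block containing $t$ has sign $-$. So $t$ has sign $+$ under $R'$. This gives Property 2.

*Property 3.* Call a day $p$ a *stop* of $x$ if there are a profile $R$ fitting $x$ and a block $B$, of some level $\lambda$, such that

- the last evening of $B$ is $p-1$;
- $R(p-1)\ge\theta_\lambda$ and $R(p)\le\frac12$; and
- every larger block containing $B$ has sign $0$.

Let $p=\varphi(R)$, where $R$ fits $x$. The evenings $p-1$ and $p$ have different signs. So the deciding block of $p-1$ ends at $p-1$, and that of $p$ starts at $p$.

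If $R(p)\le\frac12$, the first of these blocks shows that $p$ is a stop of $x$. Otherwise, reverse time by setting
$$\tilde R(t)=1-R(2^L-1-t),\qquad \tilde x_t=x_{2^L-t},\qquad \tilde p=2^L-p .$$
Then $\tilde R$ fits $\tilde x$, and blocks of sign $0$ are reflected to blocks of sign $0$. If the deciding block of $p$ has level $\lambda$, then $\tilde R(\tilde p-1)=1-R(p)\ge\theta_\lambda$. Also $\tilde R(\tilde p)=1-R(p-1)<\frac12$. So $\tilde p$ is a stop of $\tilde x$.

It therefore suffices to show that any $x$ has at most $12(2h+1)\|x\|$ stops. In the rest of the proof, milestones are $\frac14$-milestones of $x$.

Let $p$ be a stop that is not a milestone, with $R$, $B$ and $\lambda$ as above. Since $p\notin B$, we have $\lambda<L$. Let $B'$ be the block of level $\lambda+1$ containing $B$, and let $f$ be its first evening. Then $R(f)>\frac34$ and $R(p)\le\frac12$, so $x[f+1,p]>\frac14$. Hence there is a milestone before $p$, and the last such milestone $a$ lies in $B'$. As $B$ is one of the two halves of $B'$,
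$$p\in\{\mathrm{up}_\lambda(a),\mathrm{up}_{\lambda+1}(a)\}.\tag{4}$$
In particular, $R(\mathrm{up}_\lambda(a)-1)\ge R(p-1)\ge\theta_\lambda$. For $\mu>\lambda$, the block of level $\mu$ containing $a$ has sign $0$, so $R(\mathrm{up}_\mu(a)-1)<\theta_\mu$. Since $R$ fits $x$,
$$x\big[\mathrm{up}_\lambda(a),\mathrm{up}_\mu(a)-1\big]>\theta_\lambda-\theta_\mu=\frac{\rho(\mu)-\rho(\lambda)}{4(h+1)}\qquad(\lambda<\mu\le L).\tag{5}$$

Call a level $\lambda$ *active* for a milestone $a$ if (5) holds and no milestone lies strictly between $a$ and $\mathrm{up}_\lambda(a)$. This notion depends only on $x$. We have shown that every stop is a milestone or satisfies (4) for some milestone and one of its active levels.

Fix $a$, and let $\lambda_1<\dots<\lambda_k$ be its active levels. For $i<k$ put
$$\Delta_i=\max_{\lambda_i\le\mu\le\lambda_{i+1}}\rho(\mu)-\rho(\lambda_i)\ \ge 0 .$$
By (5), $\Delta_i\le4(h+1)\,x[\mathrm{up}_{\lambda_i}(a),\mathrm{up}_{\lambda_{i+1}}(a)-1]$. These intervals are disjoint, and their union is an interval without a milestone. Their total weight is thus below $\frac14$, which gives $\sum_i\Delta_i\le h$.

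Next,
$$1\le2\Delta_i+\rho(\lambda_i)-\rho(\lambda_{i+1}).$$
This is clear if $\rho(\lambda_{i+1})<\rho(\lambda_i)$. Otherwise $\Delta_i\ge\rho(\lambda_{i+1})-\rho(\lambda_i)$, and also $\Delta_i\ge1$, because equal ranks are separated by a higher one. Summing over $i$ gives $k-1\le3h$.

There are at most $4\|x\|$ milestones. The number of stops is therefore at most $4\|x\|\,(1+2(3h+1))=12(2h+1)\|x\|$. ∎

Algorithm 1 applies $\varphi$ to every profile of the linear program. It uses the least $h\ge1$ with $T<2^L$ and pads the horizon with empty days. Then $h=O(\log\log T)$ and $2^L\le2T^2$.

> **Algorithm 1: Monotone Timetable**
>
> *Planning*
> 1. Solve the linear program (1)–(3), and set $Z_e\leftarrow\emptyset$ for every link $e$.
> 2. For every demand and every link $e_j$ of its route, add the day $\varphi(R_j)$ to $Z_{e_j}$.
> 3. For every link $e=(u,v)$, breed $|Z_e|$ pigeons at $v$ and ship them to $u$.
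>
> *Flying*
>
> 4. On day $t$, go through the links in their order and release a pigeon on each $e$ with $t\in Z_e$.

**Theorem 3.** Algorithm 1 is a deterministic polynomial-time $O(\log\log T)$-approximation for Timed Pigeon Post with arbitrary prices.

*Proof.* Fix a demand and let $t_j=\varphi(R_j)$. Property 1 and (3) give $r\le t_j\le d$. Property 2 and (2) give $t_j\le t_{j+1}$. So the demand is served.

By (1), all profiles on a link $e$ fit $x_e$. Property 3 gives $|Z_e|\le24(2h+1)\|x_e\|$, so the cost is at most $24(2h+1)\,\mathrm{LP}$. ∎

When we count pigeons, the length of the horizon does not matter.

**Theorem 4.** Timed Pigeon Post with unit prices has a deterministic polynomial-time $O(\log\log n)$-approximation.

*Proof.* Take the $\frac14$-milestones of the weights $\sum_ex_e$. On every $|A|$-th milestone, fly on all links. This uses at most $4\,\mathrm{LP}$ pigeons and serves every demand whose window contains such a day.

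The other days form maximal intervals, called *phases*. Each remaining demand has its window inside one phase. Split a phase into fewer than $2|A|$ *segments*: its single milestones and its maximal milestone-free intervals.

Treat each segment as one day, and replace each profile $R$ of a demand in the phase by
$$R'=\min\{1,\max\{0,2R-\tfrac12\}\}.$$
This preserves (2). The new profiles on a link $e$ fit $2x_e$, summed over segments. Round them by Lemma 1, and fly on the first day of each chosen segment. Over all phases, this costs $O(\log\log|A|)\cdot\mathrm{LP}$, and $|A|\le n^2$.

The chosen days are nondecreasing along each route. It remains to check that they lie in the window. If the segment $[t,t']$ is chosen for $R'$, Property 1 gives $R(t-1)>\frac14$ and $R(t')<\frac34$. The first inequality implies $t\le d$. Either $t=t'$ or the segment has weight below $\frac14$. In both cases $R(t)<1$, so $t\ge r$. ∎

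In the model of [1], a pigeon may connect any two nodes, flights may be ordered arbitrarily, and messages may follow any route. We call the version of that model with release days and deadlines *free routing*.

**Corollary 1.** Free routing has a polynomial-time $4$-approximation for unit prices. It has a polynomial-time $O(\log\log T)$-approximation if the prices are the distances in an edge-weighted tree on $V$.

*Proof.* For tree distances, replace every flight by flights along the tree path, on the same day and at the same total price. Each message then follows a walk in the tree, and this walk crosses the links of its source–destination path in order. Prescribing the tree paths therefore leaves the optimum unchanged. They are deadlock-free: root the tree, and list the upward links by decreasing depth and then the downward links by increasing depth. Theorem 3 applies.

For unit prices, fix a coordinator $K$ as in [1]. Replace every flight $u\to v$ by $u\to K$ and $K\to v$ on the same day, omitting loops. This at most doubles the cost and serves every demand along its path in the star around $K$. Theorem 2 applies with $\ell=2$. ∎

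**Corollary 2.** If a pigeon carries at most a given number $\kappa$ of messages, Theorems 2–4 remain true with their ratios increased by one.

*Proof.* Compute a schedule without capacities, and replace a flight carrying $q$ messages by $\lceil q/\kappa\rceil\le1+q/\kappa$ pigeons. The added cost is at most $\sum_ec_eq_e/\kappa$, where $q_e$ is the number of demands routed through $e$. Both this sum and the optimum without capacities are lower bounds on the optimum with capacities. ∎

### 3.3 Hardness of the $\ell$-hop and Multihop Problems

We now show that the ratios in Theorems 2–4 have the right order.

**Theorem 5.** There is a constant $\varepsilon>0$ for which the following tasks are NP-hard, even in acyclic networks.

(a) For any sufficiently large constant $k$: approximating Timed Pigeon Post within $\varepsilon k$ on instances with arbitrary prices, $\ell\le k$ and $T\le2^{2^k}$.

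(b) Approximating Timed Pigeon Post within $\varepsilon\log\log n$ on instances with unit prices.

The proof rests on two lemmas. The first supplies a hard covering problem, and the second supplies the timetable that encodes it.

**The covering problem.** A *projection game* is a bipartite multigraph with an alphabet $\Sigma$ and a (partial) map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(u,v)$. A labeling satisfies $f$ if $\pi_f$ maps the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges that one labeling satisfies. We use three published results.

- **Moshkovitz and Raz [16].** There is an integer constant $C$ such that, for every sufficiently small $\delta=\delta(N)>0$, a 3SAT formula of size $N$ reduces to a projection game with $\log|\Sigma|\le\delta^{-C}$. The time is polynomial in $N$ and $2^{\delta^{-C}}$. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.
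- **Dinur and Steurer [17].** If a projection game has value at most $\delta$, its $j$-fold parallel repetition has value at most $(4\delta)^{j/4}$.
- **Talagrand [18, Theorem 3.1.1].** Let $F$ be a nonempty subset of a finite product space with the uniform measure. Let $D(\xi)$ be the minimum, over $\xi',\xi''\in F$, of the number of coordinates in which $\xi$ differs from both $\xi'$ and $\xi''$. Then $\Pr[D\ge t]\le2^{-t}/\Pr[F]^2$.

**Lemma 2.** There is a constant $s_0$ with the following property. Given a 3SAT formula of size $N$ and an integer $s$ with $s_0\le s\le\log\log N$, one can construct in polynomial time a hypergraph on a vertex set $W$, with nonempty hyperedges of size at most $4s$, such that:

- if the formula is satisfiable, some set of $|W|/s$ vertices meets every hyperedge;
- otherwise, every set of at least $|W|/2$ vertices contains a hyperedge.

*Proof.* Apply [16] with $\delta=s^{-1/(2C)}$, and repeat the game $48C$ times in parallel. The new game has polynomial size and $\log|\Sigma|=O(\sqrt s)$. Its value is $1$ if the formula is satisfiable. Otherwise it is at most $4^{12C}s^{-6}\le s^{-5}$.

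For every edge of the game, with left endpoint $u$, create a copy of $\mathbb Z_s^\Sigma$, called a *cloud of $u$*. Let $W$ be the disjoint union of the clouds. For a nonempty set $Y$ of at most $2s$ vectors from one cloud, define
$$\mathrm{list}(Y)=\{\sigma\in\Sigma:\ \xi(\sigma)\ne0\text{ for all }\xi\in Y\}.$$
Take edges $f=(u,v)$ and $f'=(u',v)$, possibly equal. Take such sets $Y$ from a cloud of $u$ and $Y'$ from a cloud of $u'$. We make $Y\cup Y'$ a hyperedge whenever
$$\pi_f(\mathrm{list}(Y))\cap\pi_{f'}(\mathrm{list}(Y'))=\emptyset .$$
Since $s^{4s|\Sigma|}=N^{o(1)}$, the construction takes polynomial time.

Suppose a labeling satisfies all edges. In each cloud of $u$, select the vectors that vanish at the label of $u$. This selects $|W|/s$ vertices. If $Y\cup Y'$ avoids them, the two lists contain the labels of $u$ and $u'$. Both project to the label of $v$, so the condition above fails. Thus every hyperedge is met.

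Conversely, suppose $I\subseteq W$ has $|I|\ge|W|/2$ and contains no hyperedge. Then $I$ has density at least $\frac14$ in at least a third of the clouds. Let $F$ be the part of $I$ in one such cloud.

For uniform $\xi$, each of the $s$ shifts $\xi+(i,\dots,i)$ is uniform. Since $16s2^{-s}<1$, Talagrand's inequality gives a $\xi$ all of whose shifts have $D<s$. Let $Y\subseteq F$ consist of the two witnesses for each shift. Every coordinate is zero in some shift, so it is zero in one of that shift's witnesses unless it is one of the fewer than $s$ exceptions for that shift. Hence $|\mathrm{list}(Y)|\le s^2$.

Call $u$ *good* if it has such a cloud, and fix one such set $Y_u$. Call an edge good if its left endpoint is good. At least a third of the edges are good. As $I$ contains no hyperedge, the projected lists of any two good edges at a right vertex $v$ intersect, and each is nonempty.

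Label each good $u$ uniformly from $\mathrm{list}(Y_u)$. Label each $v$ uniformly from the projected list of one fixed good edge at $v$, if there is one. Each good edge is satisfied with probability at least $s^{-4}$. The value is therefore at least $s^{-4}/3>s^{-5}$, and the formula is satisfiable. ∎

**The timetable.** Again let $L=2^h-1$. In this construction we number the days $0,\dots,2^L$.

A *gate* is a pair $(a,\Lambda)$ with $0\le a<2^L$ and $0\le\Lambda\le L$. Its *floor* is the day $a$, and its *ceiling* is the day $b=\mathrm{up}_\Lambda(a)$. There are $\Gamma=2^{L+h}$ gates.

The $2^h$ levels have a dyadic structure of their own. A *band of height $i$*, for $0\le i\le h$, is a dyadic interval of $2^i$ levels. A band $U$ of positive height has a lower half $U^-$ and an upper half $U^+$. We put $m(U)=\max U^-$.

A *stage* is a triple $(a,\Lambda,U)$ in which $(a,\Lambda)$ is a gate, $U$ is a band of positive height with $\Lambda\in U^+$, and the bit of $a$ of weight $2^{m(U)}$ is zero. Its *rung* $g$ and its *zone* $[y,z)$ are given by
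$$y=\mathrm{up}_{\min U}(a),\qquad g=\mathrm{up}_{m(U)}(a),\qquad z=\mathrm{up}_{m(U)+1}(a).$$
Thus $a<y\le g<z\le b$, and $[g,z)$ is a block of level $m(U)$.

There are $\Gamma/4$ stages of each positive height, and each gate has at most one stage of each height. *The zones of one gate are disjoint.* Indeed, if two of its stages have bands $U\subsetneq U'$, then $U\subseteq U'^+$. So $\min U\ge m(U')+1$, and the zone for $U$ starts no earlier than the zone for $U'$ ends.

A *chain* is a sequence of stages $(a_j,\Lambda_j,U_j)$ in which consecutive stages satisfy
$$a_{j+1}\in[g_j,z_j)\qquad\text{and}\qquad U_j\subseteq U_{j+1}^- .$$
Here $a_j$ and $a_{j+1}$ lie in one block of level $m(U_j)+1$, so $\mathrm{up}_\lambda(a_j)=\mathrm{up}_\lambda(a_{j+1})$ for all $\lambda>m(U_j)$. Moreover, $\min U_{j+1}\le m(U_j)<\Lambda_j\le m(U_{j+1})$. It follows that
$$g_j\le a_{j+1},\qquad b_j\le g_{j+1},\qquad y_{j+1}\le z_j .\tag{6}$$

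These inequalities describe the journeys along a chain. A message that flies on a rung can continue on the floors. A message that flies on a ceiling is still in time for the next rung. A message that is delayed past one zone cannot fly before the next zone.

**Lemma 3 (Long chains).** If at most $\beta\Gamma$ stages are declared *blocked*, then some chain of unblocked stages has length at least $h/4-\beta$.

*Proof.* For a floor $a$ and a band $U$, consider the chains of unblocked stages whose last stage has its band contained in $U$ and satisfies $a\in[g,z)$. Let $\mathrm{len}(a,U)$ be the greatest length of such a chain, or $0$ if there is none. Let $F_i$ be the average of $\mathrm{len}(a,U)$ over all floors and all bands of height $i$. Then $F_0=0$.

Fix a band $U$ of height $i\ge1$ and put $m=m(U)$. Pair each floor $a$ whose bit of weight $2^m$ is zero with $a'=a+2^m$. For a stage whose band is contained in $U^+$, the block $[g,z)$ has level at least $m+1$. It therefore contains both or neither of $a$ and $a'$. So we may write
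$$P=\mathrm{len}(a,U^+)=\mathrm{len}(a',U^+),\qquad Q=\mathrm{len}(a,U^-),\qquad Q'=\mathrm{len}(a',U^-).$$
Clearly $\mathrm{len}(a,U)\ge\max\{P,Q\}$ and $\mathrm{len}(a',U)\ge\max\{P,Q'\}$. Hence
$$\frac{\mathrm{len}(a,U)+\mathrm{len}(a',U)}2\ \ge\ \frac{2P+Q+Q'}4 .\tag{7}$$

Suppose some stage $(a,\Lambda,U)$ is unblocked. Append it to a longest chain counted by $Q$, or take it alone if $Q=0$. Its block $[g,z)$ contains $a'$, so $\mathrm{len}(a',U)\ge Q+1$. In this case the left side of (7) is at least
$$\frac{P+\max\{Q',Q+1\}}2\ \ge\ \frac{2P+Q+Q'}4+\frac14 .$$

Averaged over $U$ and $a$, the two sides of (7) are $F_i$ and $F_{i-1}$. Let $\beta_i\Gamma$ be the number of blocked stages of height $i$. Every pair $(a,U)$ under consideration belongs to the same number of stages. So at least a $1-4\beta_i$ fraction of these pairs have an unblocked stage, and
$$F_i\ge F_{i-1}+\tfrac14-\beta_i .$$
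Summing over $i$ gives $F_h\ge h/4-\beta$. ∎

*Proof of Theorem 5.* Take the hypergraph of Lemma 2, and set
$$w=|W|,\qquad M=8s,\qquad h=64s .$$

For every gate and every $v\in W\cup\{\star\}$, create a *gate link* with two endpoints of its own. Its price is $1$ if $v\in W$, and $w$ if $v=\star$. Add a *connector* of price $0$ from the head of each gate link to the tail of each gate link with a larger floor. This network is acyclic.

Create one demand for each choice of

- a chain of length $M$,
- a hyperedge, and
- an injective placement of the vertices of that hyperedge on the positions $1,\dots,M$.

Let $v_j$ be the vertex at position $j$, or $\star$ if that position is empty. The route visits, for $j=1,\dots,M$, the link of $v_j$ at the gate of the $j$-th stage. Floors increase along a chain, so connectors join these links into a path. The release day is $y_1$ and the deadline is $g_M$, which is at least $y_1$ by (6). Routes have $2M-1\le h$ links, and $T=2^L+1\le2^{2^h}$.

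Each hyperedge gives at most $(h\Gamma M)^M=2^{O(h2^h)}$ demands. The construction therefore takes polynomial time whenever $h\le\frac12\log\log N$.

(⇒) Suppose the formula is satisfiable. Let $S$ be a set of $w/s$ vertices meeting every hyperedge. Fly every connector daily, and fly every gate link on its floor and on its ceiling. For $v\in S$, also fly each link of $v$ on the at most $h$ rungs of its gate. The cost is at most
$$\Gamma\,(4w+hw/s)=68\,\Gamma w .$$

Every demand has a position $i$ with $v_i\in S$. Let the message cross its gate links on the days
$$b_1,\dots,b_{i-1},\ g_i,\ a_{i+1},\dots,a_M .$$
By (6) and the inequalities $a_j<y_j\le g_j<b_j$, this sequence is nondecreasing and lies in $[y_1,g_M]$. So every demand is served.

(⇐) Suppose the formula is unsatisfiable, and consider a schedule of cost at most $h\Gamma w/32$. We find a demand that it does not serve.

Block a stage if the flights during its zone, on the links of its gate, have total price more than $w/4$. The zones of a gate are disjoint, so at most $h\Gamma/8$ stages are blocked. Lemma 3 gives a chain of at least $h/8=M$ unblocked stages. Keep its first $M$ stages.

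Let $S_j$ be the set of vertices $v\in W$ whose link at the $j$-th gate has a flight in the $j$-th zone. Then $|S_j|\le w/4$. The link of $\star$ has no flight in that zone, because its price is $w$.

At most $w/2$ vertices belong to more than $M/2$ of the sets $S_j$. By Lemma 2, the other vertices contain a hyperedge. It has at most $4s=M/2$ vertices, and each of them lies outside at least $M/2$ of the sets $S_j$. We can therefore place them greedily on distinct positions so that $v_j\notin S_j$ for all $j$.

In the resulting demand, the $j$-th gate link has no flight in $[y_j,z_j)$, for every $j$. Suppose the message crosses its gate links on days $y_1\le t_1\le\dots\le t_M$. Whenever $t_j\ge y_j$, we must have $t_j\ge z_j$. For $j<M$, (6) then gives $t_{j+1}\ge y_{j+1}$. By induction, $t_M\ge z_M>g_M$, so the deadline is missed. Hence $\mathrm{OPT}>h\Gamma w/32$.

The two cases differ by a factor of at least $h/2176$. Taking $s=\lfloor k/64\rfloor$ proves (a).

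For (b), take $s=\lfloor(\log\log N)/128\rfloor$. Let $K$ be $T$ times the number of connectors. Replace each gate link of price $c$ by a path of $cK$ links, and give every link price $1$, including the connectors.

If the formula is satisfiable, the schedule above now uses at most $68K\Gamma w+K\le69K\Gamma w$ pigeons. Conversely, take any feasible schedule for the new instance. Give each original gate link the flight days of the least-used link on its path, and keep the flights on the connectors. This serves the original instance at no more than $1/K$ times the cost. So an unsatisfiable formula needs more than $Kh\Gamma w/32$ pigeons.

The new network is acyclic and has $n=N^{O(1)}$ nodes. The gap is thus $\Omega(h)=\Omega(\log\log n)$. ∎

## 4 Future Work

Our hardness proof relies on prescribed routes. For free routing, we do not know whether tree distances allow a constant factor, and we have no tight bound for general metric prices. Euclidean distances are the case of most interest to the birds.

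We also assumed that flights are short. If links have different flight times, the dyadic blocks of consecutive links no longer align, and Lemma 1 does not preserve connections. Routes with cyclic dependencies raise a further difficulty, since even the flights of one day must then be ordered.

Finally, the map $\varphi$ reads an entire profile before choosing a day. It remains to determine the best competitive ratio when a message becomes known only on its release day.
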